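# A Short Proof of Local Convergence Rates for an Inexact Nonsmooth Trust-Region Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

In [*Optimization Letters* 18 (2024), Th. 3], Baraldi and Kouri state convergence rates for an inexact trust-region method that minimizes the sum of a smooth function and a convex function in Hilbert space. They assume that the iterates converge to a critical point, that the models are locally strongly convex and asymptotically accurate, and that the subproblem solver returns an inexact Newton point whenever the trust region contains one. We give a short, self-contained proof of their q-superlinear and q-quadratic rates under a subset of their hypotheses. Their q-linear assertion is false for the stated range of tolerances, as a one-dimensional example shows. We prove it for an explicit corrected range. If the limit lies in the sets where the models are strongly convex, which the original proof also uses, this range cannot be enlarged by any constant factor.

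**Keywords:** Nonsmooth Optimization, Trust Region, Inexact Newton Method, Superlinear Convergence, Quadratic Convergence

**MSC Classification:** 49M15, 49M37, 65K05, 90C30

## 1 Introduction

We give an elementary proof of the local convergence rates in [2, Th. 3] for the trust-region method of [1], applied to

$$\min_{x\in X}\; F(x):=f(x)+\phi(x). \tag{1}$$

Here $X$ is a real Hilbert space, $f$ is smooth, and $\phi$ is proper, closed and convex.

For smooth equations, Dembo, Eisenstat and Steihaug [3] showed that the rate of an inexact Newton method is governed by the relative tolerance imposed on the residual. Lee, Sun and Saunders [4] and Byrd, Nocedal and Oztoprak [5] obtained results of this kind for finite-dimensional instances of (1). Both use strong monotonicity of the proximal gradient map for small step parameters. Yue, Zhou and So [6] and, in Hilbert space, Lee and Wright [7] analyze regularized proximal Newton methods under an assumed error bound. For strongly convex problems, such error bounds go back to Pang [8, Th. 3.1] and Tseng and Yun [9, Th. 4].

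A trust-region analysis must also show that the radius eventually stops interfering with the Newton steps. The proof in [2], which is the only one we know for this theorem, has three main ingredients. The first is a global convergence theorem that builds on the theory in [1]. The second is a strong monotonicity lemma in the style of [4, 5], together with a comparison of different step parameters. The third is an analysis of the inner iterates of the subproblem solver, following Lin and Moré [10].

Our proof dispenses with all three. Monotonicity of $\partial\phi$ shows that inexact Newton steps are bounded by a multiple of the residual. Every trial step inherits this bound, so Cauchy decrease forces acceptance. The residuals then contract, and summing the steps transfers their rate to the iterates. The acceptance argument adapts the one of Nocedal and Wright [11, Th. 4.9] for smooth problems. The residual recursion and the summation are standard in Newton-type methods; see, for example, the proofs of [7, Lem. 2.2 and Th. 2.5]. Our contribution is to show that these devices suffice here, and to correct the constant in the linear rate.

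The q-superlinear and q-quadratic parts of [2, Th. 3] are obtained in full. The q-linear part is false as printed, so it has to be modified. On the whole printed range of tolerances, we prove that the residuals converge q-linearly and the iterates r-linearly. We prove q-linear convergence of the iterates below a corrected threshold.

Section 2 contains the assumptions on the problem and the models, and our only lemma. Sections 3 and 4 describe the algorithm and its trial steps. Section 5 contains the proof, followed by the counterexample.

## 2 Notation and Problem Assumptions

Fix $r>0$, which is called $r_0$ in [2]. For $z\in X$, let $\operatorname{Prox}_{r\phi}(z)$ be the minimizer of $\phi+\frac1{2r}\|\cdot-z\|^2$. We use two textbook facts about a proper, closed, convex $\phi$ [12]: this minimizer $p$ exists, is unique and satisfies $(z-p)/r\in\partial\phi(p)$; and $\partial\phi$ is monotone.

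At the iterate $x_k\in\operatorname{dom}\phi$, the algorithm replaces $f$ by a model $f_k$. Set

$$R(x,a):=\tfrac1r\bigl(x-\operatorname{Prox}_{r\phi}(x-ra)\bigr),\qquad G(x):=R(x,\nabla f(x)),\qquad G_k(x):=R(x,\nabla f_k(x)).$$

The residual and the gradient error are

$$h_k:=\|G_k(x_k)\|,\qquad E_k(x):=\|\nabla f_k(x)-\nabla f(x)\|.$$

A point $\bar x$ is *critical* if $G(\bar x)=0$. Such a point lies in $\operatorname{dom}\phi$.

We keep the labels of [2] and list only the assumptions that we use.

**P1** *The function $\phi$ is proper, closed and convex.*

**P2** *On an open set $V\supseteq\operatorname{dom}\phi$, the function $f$ is Fréchet differentiable with $L_1$-Lipschitz gradient.*

**P6** *On $V$, the function $f$ is twice Fréchet differentiable with $L_2$-Lipschitz Hessian.*

**M1** *On an open set $V_k\supseteq\operatorname{dom}\phi$, the model $f_k:X\to\mathbb R$ is Fréchet differentiable with $M_k$-Lipschitz gradient.*

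**M3** *There is $\kappa>0$, called $\kappa_{\rm curv}$ in [2], with $M_k\le\kappa$ for all $k$.*

**M4** *There are $m>0$, an index $K_0$ and convex sets $U_k\subseteq V_k$ such that $\langle\nabla f_k(x)-\nabla f_k(y),x-y\rangle\ge m\|x-y\|^2$ for $x,y\in U_k$ and $k\ge K_0$.*

**M5** *We have $E_k(x_k)=0$ for all $k$, and $E_k(v_k)=o(\|v_k-x_k\|)$ whenever $v_k\in\operatorname{dom}\phi$ and $\|v_k-x_k\|\to0$.*

The following lemma is a two-point version of the error bounds in [8, 9]. It holds for every $r>0$.

**Lemma 1** *Let P1, P2, M1, M3 and M4 hold, let $k\ge K_0$, and set $\beta:=\sqrt{1+r^2\kappa^2}$. Then*

$$\|G(x)-G_k(x)\|\le E_k(x)\qquad\forall\,x\in\operatorname{dom}\phi, \tag{2}$$

$$\|G_k(x)-G_k(y)\|\le\frac\beta r\,\|x-y\|\qquad\forall\,x,y\in V_k, \tag{3}$$

$$\|x-y\|\le\frac\beta m\,\|G_k(x)-G_k(y)\|\qquad\forall\,x,y\in U_k. \tag{4}$$

*Proof* For $x,y,a,b\in X$, put

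$$d=x-y,\quad u=r(a-b),\quad w=r\bigl(R(x,a)-R(y,b)\bigr),\quad c=\langle u,d\rangle,\quad N=\sqrt{\|d\|^2+\|u\|^2}.$$

Since $R(x,a)-a\in\partial\phi(x-rR(x,a))$, and likewise for $(y,b)$, monotonicity gives $\langle w-u,d-w\rangle\ge0$. Hence

$$\|w\|^2+c\le\langle w,d+u\rangle\le\|w\|\sqrt{N^2+2c}.$$

The right-hand side is at most $\frac12(\|w\|^2+N^2)+c$, so $\|w\|\le N$. If $c\ge0$, squaring gives $\|w\|^4+c^2\le N^2\|w\|^2$, so $c\le N\|w\|$.

For $y=x$, $a=\nabla f(x)$ and $b=\nabla f_k(x)$, the first bound is (2). For $a=\nabla f_k(x)$ and $b=\nabla f_k(y)$, we have $N\le\beta\|d\|$, so the first bound gives (3). If also $x,y\in U_k$, then $c\ge rm\|d\|^2$, and the second bound gives (4). □

## 3 Trust-Region Algorithm

Iteration $k$ has a radius $\Delta_k>0$ and produces a trial point $x_k^+=x_k+s_k$. With $m_k:=f_k+\phi$, the predicted and actual reductions are

$$\mathrm{pred}_k:=m_k(x_k)-m_k(x_k^+),\qquad \mathrm{ared}_k:=F(x_k)-F(x_k^+).$$

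The method has access only to an approximation $\mathrm{cred}_k$ of $\mathrm{ared}_k$. The constants in the following conditions are independent of $k$.

**A1** *The trial point lies in $\mathcal B_k:=\{x:\|x-x_k\|\le\kappa_{\rm rad}\Delta_k\}$, where $\kappa_{\rm rad}>0$.*

**A2** *We have $\mathrm{pred}_k\ge\kappa_{\rm fcd}\,h_k\min\{h_k/(1+\omega_k),\Delta_k\}$, where $\kappa_{\rm fcd}>0$ and*

$$\omega_k:=\sup_{0<\|s\|\le\kappa_{\rm rad}\Delta_k}\frac{2\,|f_k(x_k+s)-f_k(x_k)-\langle\nabla f_k(x_k),s\rangle|}{\|s\|^2}.$$

**A3** *We have $|\mathrm{ared}_k-\mathrm{cred}_k|\le\kappa_{\rm obj}[\eta\min\{\mathrm{pred}_k,\theta_k\}]^\zeta$, where $\kappa_{\rm obj}\ge0$, $\eta>0$, $\zeta>1$ and $0<\theta_k\to0$.*

As in the proof of [2, Th. 1], we take M3 to include the bound $\omega_k\le\kappa$. This bound is automatic if $f_k$ is quadratic or $\mathcal B_k\subseteq V_k$. Remark 1 shows that the convention is unnecessary under the full hypotheses of [2, Th. 3].

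**Algorithm 1** ([1]) Fix $x_1\in\operatorname{dom}\phi$, $\Delta_1>0$, $0<\eta_1<\eta_2<1$ and $0<\gamma_1\le\gamma_2<1\le\gamma_3$. For $k=1,2,\dots$, choose $f_k$, $x_k^+$ and $\mathrm{cred}_k$, form $\rho_k:=\mathrm{cred}_k/\mathrm{pred}_k$, and update as follows.

| Ratio | $x_{k+1}$ | Range of $\Delta_{k+1}$ |
|---|---|---|
| $\rho_k<\eta_1$ | $x_k$ | $[\gamma_1\Delta_k,\gamma_2\Delta_k]$ |
| $\eta_1\le\rho_k<\eta_2$ | $x_k^+$ | $[\gamma_2\Delta_k,\Delta_k]$ |
| $\eta_2\le\rho_k$ | $x_k^+$ | $[\Delta_k,\gamma_3\Delta_k]$ |

Under M5, $h_k=0$ means that $x_k$ is critical, and the method stops. We therefore assume that $h_k>0$ for all $k$. Then A2 gives $\mathrm{pred}_k>0$, $s_k\ne0$ and $x_k^+\in\operatorname{dom}\phi$.

## 4 Trial Step Computation

Let $\{\tau_k\}\subset[0,\infty)$ be a bounded sequence of tolerances. We call $y$ a *Newton point* of iteration $k$ if

$$\|G_k(y)\|\le\tau_kh_k.$$

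This is the stopping test (S2.2) of [2]. We need two assumptions about such points.

**S3** *If $\mathcal B_k$ contains a Newton point, then $x_k^+$ is a Newton point.*

**S4** *For $k\ge K_0$, the set $U_k$ contains $x_k$, $x_k^+$ and some Newton point $x_k^{\rm n}$.*

Condition S4 has no label in [2], where it is part of the statement of Theorem 3.

That theorem has further hypotheses, which we record only for comparison. The objective is bounded below (P3). The model gradient satisfies an accuracy condition (M2), which M5 implies. The trial point is a Newton point or lies on the boundary of $\mathcal B_k$ (S2). Finally, it is reached through inner iterates $x_k=x_{k,0},\dots,x_{k,n_k}=x_k^+$ in $\mathcal B_k$, with $n_k\le\texttt{maxit}$. These lie in $U_k$ for $k\ge K_0$ and satisfy, for a fixed $\mu\in(0,1)$,

$$m_k(x_{k,j})-m_k(x_{k,j+1})\ge-\mu Q_{k,j}, \tag{S1}$$

where $Q_{k,j}:=\langle\nabla f_k(x_{k,j}),x_{k,j+1}-x_{k,j}\rangle+\phi(x_{k,j+1})-\phi(x_{k,j})$.

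## 5 Local Convergence Analysis

Throughout, $\bar x$ is a critical point and $e_k:=\|x_k-\bar x\|$. Convergence is *q-linear* if $\limsup e_{k+1}/e_k<1$, *q-superlinear* if $e_{k+1}=o(e_k)$, and *q-quadratic* if $e_{k+1}=O(e_k^2)$. It is *r-linear* if $e_k=O(q^k)$ for some $q\in(0,1)$.

We first show that Algorithm 1 eventually becomes an inexact Newton method.

**Theorem 1** *Let P1, P2, M1, M3–M5, A1–A3, S3 and S4 hold, and let $x_k\to\bar x$. Then*

$$h_k\le\Bigl(\frac\beta r+o(1)\Bigr)e_k, \tag{5}$$

$$\|s_k\|\le\delta_k:=\frac\beta m(1+\tau_k)h_k\qquad\forall\,k\ge K_0. \tag{6}$$

*Moreover, for all large $k$, the point $x_k^+$ is a Newton point, $x_{k+1}=x_k^+$ and $\Delta_{k+1}\ge\Delta_k$.*

*Proof* Since $G(\bar x)=0$, (2) and (3) give $h_k\le\frac\beta re_k+E_k(\bar x)$. Now M5 yields (5). In particular, $\delta_k\to0$.

By (4), every Newton point in $U_k$ is within $\delta_k$ of $x_k$. If $x_k^{\rm n}\in\mathcal B_k$, then $x_k^+$ is such a point by S3 and S4. Otherwise, $\|s_k\|\le\kappa_{\rm rad}\Delta_k<\|x_k^{\rm n}-x_k\|\le\delta_k$. This proves (6), and so $s_k\to0$.

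By (6) and A1, both $h_k$ and $\Delta_k$ are at least a fixed positive multiple of $\|s_k\|$. Since $\omega_k\le\kappa$, A2 gives

$$\|s_k\|^2=O(\mathrm{pred}_k). \tag{7}$$

The $\phi$ terms cancel in $\mathrm{ared}_k-\mathrm{pred}_k$. The mean value theorem for $f-f_k$ therefore provides $v_k\in[x_k,x_k^+]\subseteq\operatorname{dom}\phi$ with $|\mathrm{ared}_k-\mathrm{pred}_k|\le E_k(v_k)\|s_k\|$. By A3, M5 and (7),

$$|\rho_k-1|\le\kappa_{\rm obj}\eta^\zeta\theta_k^{\zeta-1}+\frac{o(\|s_k\|^2)}{\mathrm{pred}_k}\longrightarrow0.$$

Thus $\rho_k\ge\eta_2$ from some index on, after which every step is accepted and the radius never decreases. Since $\delta_k\to0$, eventually $x_k^{\rm n}\in\mathcal B_k$, and S3 applies. □

The rates now follow from a recursion for the residual.

**Theorem 2** *Let P1, P2, M1, M3, M4, A1–A3, S3 and S4 hold, and let $x_k\to\bar x$. Set*

$$\tau_*:=\frac{rm}{1+r^2\kappa^2}.$$

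1. *If M5 holds and $\bar\tau:=\limsup\tau_k<1$, then $e_k=O(h_k)$ and*
$$\limsup_{k\to\infty}\frac{h_{k+1}}{h_k}\le\bar\tau,\qquad\limsup_{k\to\infty}\frac{e_{k+1}}{e_k}\le\frac{\sigma\bar\tau}{\tau_*}.$$
*Here $\sigma:=1$ if $\bar x\in U_k$ for all large $k$, and $\sigma:=(1+\bar\tau)/(1-\bar\tau)$ otherwise. In particular, $x_k\to\bar x$ q-linearly if $\sigma\bar\tau<\tau_*$.*
2. *If M5 holds and $\tau_k\to0$, then $x_k\to\bar x$ q-superlinearly.*
3. *Suppose that P6 holds, that*
$$f_k(x)=\langle\nabla f(x_k),x-x_k\rangle+\tfrac12\langle\nabla^2f(x_k)(x-x_k),x-x_k\rangle,$$
*and that $\tau_k\le\tau h_k^{1+\alpha}$ for some $\tau>0$ and $\alpha\ge0$. Then $x_k\to\bar x$ q-quadratically.*

*Proof* We begin with part 1. For large $k$, M5, (2) and Theorem 1 give

$$h_{k+1}=\|G(x_k^+)\|\le\tau_kh_k+E_k(x_k^+). \tag{8}$$

By M5 and (6), $E_k(x_k^+)=o(h_k)$. Hence $\limsup h_{k+1}/h_k\le\bar\tau$.

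Fix $q\in(\bar\tau,1)$. For large $j$ we have $\tau_j\le q$ and $h_{j+1}\le qh_j$. So for large $k$, (6) gives

$$e_k\le\sum_{j\ge k}\|s_j\|\le\frac\beta m\,\frac{1+q}{1-q}\,h_k.$$

If $\bar x\in U_k$ for all large $k$, then (4), (2) and M5 also give $e_k\le\frac\beta m(h_k+E_k(\bar x))=\frac\beta mh_k+o(e_k)$. In either case, $\limsup e_k/h_k\le\sigma\beta/m$. Together with (5), this yields

$$\limsup_{k\to\infty}\frac{e_{k+1}}{e_k}=\limsup_{k\to\infty}\frac{e_{k+1}}{h_{k+1}}\cdot\frac{h_{k+1}}{h_k}\cdot\frac{h_k}{e_k}\le\frac{\sigma\beta}m\cdot\bar\tau\cdot\frac\beta r=\frac{\sigma\bar\tau}{\tau_*}.$$

Part 2 is the case $\bar\tau=0$.

In part 3, Taylor's theorem gives $E_k(v)\le\frac{L_2}2\|v-x_k\|^2$ on the convex set $\operatorname{dom}\phi$, so M5 holds. By (5), $h_k\to0$. Hence $\tau_k=O(h_k)$, and part 1 applies. Now (8) and (6) give $h_{k+1}=O(h_k^2)$, and therefore $e_{k+1}=O(h_{k+1})=O(h_k^2)=O(e_k^2)$. □

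**Remark 1** The bound $\omega_k\le\kappa$ was used only for (7). If the inner iterates of Section 4 are available, (7) also follows from an argument in the proof of [2, Th. 2]. Let $D_j$ be the left-hand side of (S1), and let $\ell_j=\|x_{k,j+1}-x_{k,j}\|$. By M4, $-Q_{k,j}\ge D_j+\frac m2\ell_j^2$, so (S1) gives $(1-\mu)D_j\ge\frac{\mu m}2\ell_j^2$. Summing over $j$ and using $\|s_k\|^2\le\texttt{maxit}\sum_j\ell_j^2$ proves (7).

Parts 2 and 3 of Theorem 2 contain the corresponding parts of [2, Th. 3]. The rest of the paper compares the linear rates. Part 1 of [2, Th. 3] asserts q-linear convergence of $x_k$ when M5 holds and $\tau_k\to\bar\tau\in(0,T(2m))$, where

$$T(\lambda):=\frac m{1+rL_1}\min\Bigl\{r,\frac\lambda{\kappa^2}\Bigr\}.$$

**Corollary 1** *Let the hypotheses of Theorem 1 hold, and let $\tau_k\to\bar\tau$.*

1. *If $\bar\tau<T(2m)$, then $h_k\to0$ q-linearly and $x_k\to\bar x$ r-linearly.*
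2. *If $\bar x\in U_k$ for all large $k$ and $\bar\tau<T(L_1)$, then $x_k\to\bar x$ q-linearly. When $L_1\ge2m$, this range contains every $\bar\tau<T(2m)$.*
3. *If $\bar\tau<\frac12T(L_1)$, then $x_k\to\bar x$ q-linearly, whether or not $\bar x\in U_k$.*

*Proof* We have

$$m\|s_k\|\le\|\nabla f_k(x_k^+)-\nabla f_k(x_k)\|\le\min\{\kappa,L_1+o(1)\}\|s_k\|,$$

so $m\le\min\{\kappa,L_1\}$. Hence $T(2m)<1$, and part 1 follows from Theorem 2.

For $t=\min\{r,L_1/\kappa^2\}$, we have $t(1+r^2\kappa^2)\le r(1+rL_1)$. This says that $T(L_1)\le\tau_*$, which proves part 2.

Finally, $m\le\kappa$ gives $\tau_*\le\frac12$. In part 3 we thus have $\bar\tau<\frac14$, $\sigma<2$ and $\sigma\bar\tau<\tau_*$. □

**Remark 2** The proof of [2, Th. 3] uses $\bar x\in U_k$ when it applies strong monotonicity to the pair $x_{k+1},\bar x$. This inclusion is automatic for $\tau_k\to\bar\tau\in(0,1)$ if the hypothesis $x_k^{\rm n}\in U_k$ of [2] is understood to cover every Newton point in $\mathcal B_k$. Indeed, $\|G_k(\bar x)\|=o(e_k)=o(h_k)$ and the radii are bounded away from zero, so $\bar x$ is eventually such a point.

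The following example shows that the restriction $L_1\ge2m$ in Corollary 1 cannot be removed.

**Example 1** Let $X=U_k=\mathbb R$, $f(x)=f_k(x)=x^2/2$, $\phi(x)=\max\{-x,0\}$ and $\bar x=0$. We may take $m=\kappa=1$ and any $L_1\in[1,2)$. Choose $r\ge2$ with $r(2-L_1)>1$, and set $\tau_k=\bar\tau=1/r$. Then

$$\bar\tau<\frac2{1+rL_1}=T(2m).$$

For instance, $L_1=1$ and $r=2$ give $\bar\tau=\frac12<\frac23$.

Since $\operatorname{Prox}_{r\phi}(z)=\max\{z,0\}$ for $z\ge-r$, we have $G(-a)=-a$ and $G(a)=a/r$ for $a\in[0,1]$. Define

$$a_1=1,\qquad a_{j+1}=a_j^2/r^2,\qquad x_{2j-1}=-a_j,\qquad x_{2j}=a_j.$$

Take $x_k^+=x_k^{\rm n}=x_{k+1}$, $\Delta_k=2$ and $\mathrm{cred}_k=\mathrm{ared}_k$. Then $\rho_k=1$, so the updates of Algorithm 1 are respected.

We check the hypotheses of [2, Th. 3]. Conditions P1–P3, M1–M5 and A3 are immediate. The successive residuals are $a_j,\ a_j/r,\ a_j^2/r^2,\dots$. Every trial point is therefore a Newton point, and S2–S4 hold.

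Write $a=a_j$. The step from $-a$ decreases $F$ by $a$. The step from $a$ decreases it by at least $(\frac12-\frac14-\frac1{32})a^2$. For both steps,

$$\mathrm{pred}_k\ge a^2/5,\qquad h_k\le a,\qquad|s_k|\le2a,\qquad\omega_k=1.$$

Thus A1 and A2 hold with $\kappa_{\rm rad}=1$ and $\kappa_{\rm fcd}=2/5$. With $n_k=1$, we have $-Q_{k,0}=\mathrm{pred}_k+s_k^2/2\le11\,\mathrm{pred}_k$, so (S1) holds with $\mu=1/11$.

All the hypotheses hold and $x_k\to0$. However, $e_{2j}=e_{2j-1}$ for every $j$, so the convergence is not q-linear. Moreover, $\bar\tau=(1+r^{-2})\tau_*$ and $r$ may be arbitrarily large. Hence the condition $\bar\tau<\tau_*$, which suffices when $\bar x\in U_k$, cannot be relaxed to $\bar\tau<C\tau_*$ for any constant $C>1$.

The discrepancy arises because the proof of [2, Th. 3] uses $m$ as the monotonicity modulus of the proximal gradient map with step parameter $t$. The modulus that [2, Lem. 2] guarantees under M3 is $m-t\kappa^2/2$, which tends to zero as $t\to2m/\kappa^2$.

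## References

[1] Baraldi, R.J., Kouri, D.P.: A proximal trust-region method for nonsmooth optimization with inexact function and gradient evaluations. Mathematical Programming **201**, 559–598 (2023)

[2] Baraldi, R.J., Kouri, D.P.: Local convergence analysis of an inexact trust-region method for nonsmooth optimization. Optimization Letters **18**, 663–680 (2024). Statements and numbering refer to the authors' manuscript.

[3] Dembo, R.S., Eisenstat, S.C., Steihaug, T.: Inexact Newton methods. SIAM Journal on Numerical Analysis **19**(2), 400–408 (1982)

[4] Lee, J.D., Sun, Y., Saunders, M.A.: Proximal Newton-type methods for minimizing composite functions. SIAM Journal on Optimization **24**(3), 1420–1443 (2014)

[5] Byrd, R.H., Nocedal, J., Oztoprak, F.: An inexact successive quadratic approximation method for L-1 regularized optimization. Mathematical Programming **157**(2), 375–396 (2016)

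[6] Yue, M.-C., Zhou, Z., So, A.M.-C.: A family of inexact SQA methods for non-smooth convex minimization with provable convergence guarantees based on the Luo–Tseng error bound property. Mathematical Programming **174**, 327–358 (2019)

[7] Lee, C.-p., Wright, S.J.: Revisiting superlinear convergence of proximal Newton-like methods to degenerate solutions. arXiv:2602.10470 (2026)

[8] Pang, J.-S.: A posteriori error bounds for the linearly-constrained variational inequality problem. Mathematics of Operations Research **12**(3), 474–484 (1987)

[9] Tseng, P., Yun, S.: A coordinate gradient descent method for nonsmooth separable minimization. Mathematical Programming **117**, 387–423 (2009)

[10] Lin, C.-J., Moré, J.J.: Newton's method for large bound-constrained optimization problems. SIAM Journal on Optimization **9**(4), 1100–1127 (1999)

[11] Nocedal, J., Wright, S.J.: Numerical Optimization, 2nd edn. Springer, New York (2006)

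[12] Bauschke, H.H., Combettes, P.L.: Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd edn. Springer, Cham (2017)
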